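# Short convergence proofs for the MAP-EM algorithm and its dual TV-denoising step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the EM-TV method of Maxim, Feng, Banjak and Bretin for Poisson data, in which MLEM steps alternate with denoising steps computed by a dual iteration. We give short proofs of its two convergence theorems. For a convex lower semi-continuous prior and a proper coercive energy, the outer iteration is governed by one inequality of Csiszár–Tusnády type, a consequence of $\log t\le t-1$. The energy tends to its minimum. If every pixel is seen by a detector with a non-zero count, the iterates converge, with no need for strict convexity. The original theorem also allows any continuous mapping that decreases the EM surrogate. We prove this version under two hypotheses used tacitly in the original proof: a limit point with positive entries, and continuity of the energy on its domain. Examples show that neither can be dropped. The dual iteration is treated, under the original bounds on the regularization parameter and the step size, by a direct estimate of the duality gap.

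**Keywords** Poisson noise · MAP-EM · Total variation · Five-point property

## 1 Introduction

In emission tomography, an activity map is estimated from photon counts. The standard tool is the MLEM algorithm [1, 2], an instance of Expectation Maximization (EM) [3]. At low counts its images are noisy, and a convex prior such as the total variation (TV) [4] is often added to the negative log-likelihood.

Maxim, Feng, Banjak and Bretin [5] minimize the resulting energy by alternating MLEM steps with weighted Poisson denoising, which they carry out with a variant of Chambolle's dual algorithm [6]. Their main result has two parts. Theorem 3 of [5] gives the convergence of the outer MAP-EM iteration, with strict convexity assumed for the convergence of the iterates. Theorem 8 of [5] gives the convergence of the inner dual iteration.

Without a prior, the convergence of the MLEM iterates is classical [2, 7, 8]. It follows from the five-point property of Csiszár and Tusnády [7], which also yields $O(1/n)$ rates by telescoping [9]. For general EM sequences, the usual approach is the limit-point argument of Zangwill [10] and Wu [11], and Boyles [12] showed that the iterates need not converge. More recently, Clerc et al. [13] analysed constrained MLEM as a mirror descent. The closest work is that of Modrzyk, Bretin and Maxim [14]. They prove an $O(1/n)$ rate for the energy along the exact MAP-EM iteration, using a Bregman interpretation and three technical lemmas.

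Here we prove both theorems of [5] directly. A single inequality handles the outer iteration, and the inner one needs no duality theorem and no subsequence. One correction is necessary. For an arbitrary descent mapping, Theorem 3 of [5] is false as printed, so we state it with the two hypotheses on which its original proof relies. The MAP-EM algorithm itself needs neither.

The remainder of this section fixes the notation and the assumptions.

### 1.1 The regularized Poisson problem

Let $D=(0,\infty)^J$ and $\bar D=[0,\infty)^J$. Products, quotients, logarithms and inequalities of vectors are taken entry by entry. The system matrix $T=(t_{ij})\in\mathbb R^{I\times J}$ is non-negative with no zero row or column (in [5] all its entries are positive). We write $s=T^*\mathbf 1>0$ for the sensitivity and $y\ge0$ for the data. Given a convex lower semi-continuous (l.s.c.) prior $G:\mathbb R^J\to\mathbb R\cup\{+\infty\}$, the energy on $\bar D$ is

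$$F=R-\ell,\qquad R(x)=\langle s,x\rangle+G(x),\qquad \ell(x)=\sum_{i:\,y_i>0}y_i\log (Tx)_i. \tag{1}$$

It is convex and l.s.c. As in [5], we assume throughout that $F$ is proper and coercive on $D$: it is finite somewhere, and tends to $+\infty$ as $\|x\|\to\infty$.

Let $\lambda\in D$ satisfy $F(\lambda)<\infty$. For $x\in\bar D$ the segment $(x,\lambda]$ lies in $D$. By convexity, $F$ is therefore coercive on $\bar D$ and has the same infimum $F_*$ on $D$ and on $\bar D$. This infimum is attained on $\bar D$, possibly only on the boundary.

### 1.2 The MAP-EM iteration

For $\lambda,u\in D$, put

$$a(\lambda)=\lambda\,T^*\!\left[\frac{y}{T\lambda}\right],\qquad U(u|\lambda)=R(u)-\langle a(\lambda),\log u\rangle. \tag{2}$$

The vector $a(\lambda)/s$ is the MLEM update of $\lambda$, and minimizing the surrogate $U(\cdot|\lambda)$ denoises it. Starting from $\lambda^{(0)}\in D$, the MAP-EM algorithm is

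$$\lambda^{(n+1)}\in\arg\min_{u\in D}U(u|\lambda^{(n)}). \tag{3}$$

### 1.3 Discrete total variation

For an $N\times N$ image $u$, with $J=N^2$, let $(\nabla u)_j\in\mathbb R^2$ be the pair of forward differences at pixel $j$. A difference that leaves the grid is set to zero. With $|\cdot|$ the Euclidean norm of $\mathbb R^2$, define

$$TV(u)=\sum_j|(\nabla u)_j|,\qquad \operatorname{div}=-\nabla^*,\qquad S=\{\varphi\in(\mathbb R^2)^J:\ |\varphi_j|\le1\text{ for all }j\}.$$

Each entry of $\operatorname{div}\varphi$ is a signed sum of at most four scalar components of $\varphi$, and each component occurs in at most two entries. Hence

$$\|\operatorname{div}\varphi\|_\infty\le4\ \text{ for }\varphi\in S,\qquad \|\operatorname{div}\varphi\|_2^2\le8\|\varphi\|_2^2\ \text{ for all }\varphi. \tag{4}$$

Since $s>0$, the assumptions of Section 1.1 hold for $G=\alpha TV$ with $\alpha>0$.

### 1.4 Outline

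Section 2 treats the outer iteration, with proofs in Appendices A to C. Section 3 treats the dual iteration and the nested algorithm. Section 4 compares the arguments with earlier ones. The counterexamples are in Appendix D.

## 2 MAP-EM with a non-smooth convex prior

### 2.1 A five-point inequality

Row indices $i$ are from now on restricted to $y_i>0$. For $x\in\bar D$ with $\ell(x)>-\infty$, let

$$w_{ij}(x)=\frac{y_i\,t_{ij}\,x_j}{(Tx)_i}. \tag{5}$$

This array has row sums $y_i$. Its column sums $a_j(x)$ agree with (2) on $D$. For $\lambda\in D$, the Kullback–Leibler divergence between the two arrays is

$$\Delta(x,\lambda)=\sum_{i,j}w_{ij}(x)\log\frac{w_{ij}(x)}{w_{ij}(\lambda)}=\Big\langle a(x),\log\frac x\lambda\Big\rangle+\ell(\lambda)-\ell(x), \tag{6}$$

where terms of weight zero are omitted. The arrays have the same total mass, so $\log t\le t-1$ gives $\Delta\ge0$. Also $\Delta(\lambda,\lambda)=0$. Comparing (2) with (6) gives the basic EM identity of [3]:

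$$U(u|\lambda)=F(u)+\Delta(\lambda,u)+c(\lambda),\qquad c(\lambda)=\ell(\lambda)-\langle a(\lambda),\log\lambda\rangle. \tag{7}$$

In particular $U(\cdot|\lambda)$ is proper and coercive. If $T^*y>0$, it is also strictly convex and blows up at the boundary of $D$, so (3) has exactly one solution. For a positive matrix $T$, the condition $T^*y>0$ just means $y\ne0$.

It costs nothing to allow an error in the optimality condition of (3).

**Definition 1** Let $\lambda\in D$ and $\varepsilon\ge0$. A point $u\in D$ with $G(u)<\infty$ is an *$\varepsilon$-step from $\lambda$* if

$$R(x)-R(u)\ \ge\ \Big\langle a(\lambda),\frac xu-\mathbf 1\Big\rangle-\varepsilon\qquad\text{for all }x\in\bar D. \tag{8}$$

The next lemma, proved in Appendix A, is the five-point property of [7] with a convex prior included.

**Lemma 1** *Let $\lambda\in D$.*

*(i) Every minimizer of $U(\cdot|\lambda)$ on $D$ is a $0$-step from $\lambda$.*

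*(ii) If $u$ is an $\varepsilon$-step from $\lambda$, then for all $x\in\bar D$ with $F(x)<\infty$,*

$$F(u)-F(x)\ \le\ \Delta(x,\lambda)-\Delta(x,u)+\varepsilon. \tag{9}$$

### 2.2 Convergence of the outer iteration

Summing (9) along the iterates gives the convergence of (3), which is the case $\varepsilon_n=0$ of the following theorem. The details are in Appendix B.

**Theorem 2** *Let $\lambda^{(0)}\in D$, and let $\lambda^{(n+1)}$ be an $\varepsilon_n$-step from $\lambda^{(n)}$ for each $n$, with $\sum_n\varepsilon_n<\infty$.*

*(i) $F(\lambda^{(n)})\to F_*$. The sequence $(\lambda^{(n)})$ is bounded, and all its limit points minimize $F$ on $\bar D$.*

*(ii) If all $\varepsilon_n$ vanish, then $(F(\lambda^{(n)}))$ is non-increasing, and $F(\lambda^{(n)})-F_*\le\Delta(x,\lambda^{(0)})/n$ for every $n\ge1$ and every minimizer $x$.*

*(iii) If $T^*y>0$, then $(\lambda^{(n)})$ converges to a minimizer of $F$ on $\bar D$, whether or not $F$ is strictly convex.*

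Theorem 3 of [5] is stated for the following class of algorithms, which are only required to decrease the surrogate.

**Definition 2** A *descent mapping* is a continuous mapping $M:D\to D$ such that $M(\lambda)=\lambda$ when $\lambda$ minimizes $U(\cdot|\lambda)$ on $D$, and $U(M(\lambda)|\lambda)<U(\lambda|\lambda)$ otherwise.

**Theorem 3** *Let $M$ be a descent mapping, $\lambda^{(0)}\in D$ and $\lambda^{(n+1)}=M(\lambda^{(n)})$. Then $(F(\lambda^{(n)}))$ is non-increasing and $(\lambda^{(n)})$ is bounded. Suppose in addition that*

*(H1) at least one limit point of $(\lambda^{(n)})$ lies in $D$;*

*(H2) the restriction of $F$ to $\{\lambda\in D:F(\lambda)<\infty\}$ is continuous.*

*Then the following hold.*

*(i) $F(\lambda^{(n)})$ converges to $\min_DF=F_*$.*

*(ii) Every limit point of $(\lambda^{(n)})$ minimizes $F$ on $\bar D$.*

*(iii) If $F$ is strictly convex on $D$, then $(\lambda^{(n)})$ converges to the unique minimizer of $F$, which lies in $D$.*

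Appendix C contains the proof.

**Remark 1** Hypotheses (H1) and (H2) are not listed in [5], but the proof given there uses both. It applies $M$ to a limit point, and it passes to the limit in $F$. Hypothesis (H1) is moreover necessary for assertion (ii) of [5, Theorem 3], which places every limit point in $D$. It is automatic if $F$ blows up at the boundary of $D$. Hypothesis (H2) is automatic if $G$ is finite on $D$, as it is for TV, because a finite convex function on an open set is continuous. Appendix D shows that neither hypothesis can be removed.

## 3 The dual iteration for Poisson TV-denoising

Fix a vector $a\ge0$. In the notation of [5], $a=s\tilde\lambda$, where $\tilde\lambda$ is the noisy image. The denoising problem is to minimize $\langle s,u\rangle-\langle a,\log u\rangle+\alpha TV(u)$. Throughout this section $0<\alpha<s_{\min}/4$, where $s_{\min}=\min_js_j$, and

$$m=s_{\min}-4\alpha>0,\qquad L_h=\frac{8\alpha^2\|a\|_\infty}{m^2}.$$

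### 3.1 The dual function and its gap

For $\varphi\in S$, put $v(\varphi)=s+\alpha\operatorname{div}\varphi$. By (4), $v(\varphi)\ge m$. The dual function of [5], the associated image and its discrete gradient are

$$h(\varphi)=-\langle a,\log v(\varphi)\rangle,\qquad u(\varphi)=\frac a{v(\varphi)},\qquad z(\varphi)=\nabla u(\varphi).$$

All three are continuous, hence bounded, on the compact set $S$. We measure optimality by the Frank–Wolfe gap [15],

$$\gamma(\varphi)=\max_{\psi\in S}\langle z(\varphi),\varphi-\psi\rangle=\sum_j\big(|z_j(\varphi)|+z_j(\varphi)\cdot\varphi_j\big). \tag{10}$$

**Lemma 4** *For all $\varphi,\psi\in S$,*

$$0\le h(\psi)-h(\varphi)-\alpha\langle z(\varphi),\psi-\varphi\rangle\le\frac{L_h}2\|\psi-\varphi\|_2^2. \tag{11}$$

*In particular, $h(\varphi)-\min_Sh\le\alpha\gamma(\varphi)$.*

*Proof* For real numbers $p,q\ge m$, Taylor's formula gives

$$0\le\log p-\log q+\frac{q-p}p\le\frac{(q-p)^2}{2m^2}.$$

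Take $p=v_j(\varphi)$ and $q=v_j(\psi)$, multiply by $a_j$ and sum over $j$. The linear terms add up to $\alpha\langle u(\varphi),\operatorname{div}(\psi-\varphi)\rangle=-\alpha\langle z(\varphi),\psi-\varphi\rangle$, and (4) bounds the quadratic terms. The last assertion follows from (10) and the left inequality in (11). ∎

### 3.2 Convergence of the semi-implicit scheme

For a step $\tau>0$, the scheme of [5] is

$$\varphi_j^{(k+1)}=\frac{\varphi_j^{(k)}-\tau z_j(\varphi^{(k)})}{1+\tau|z_j(\varphi^{(k)})|}. \tag{12}$$

The following statement contains Theorem 8 of [5], where $\varphi^{(0)}=0$.

**Theorem 5** *Let $\alpha<s_{\min}/4$, $\tau L_h<\alpha$ and $\varphi^{(0)}\in S$. Then the iterates (12) stay in $S$, $\gamma(\varphi^{(k)})\to0$, and $(h(\varphi^{(k)}))$ is non-increasing with limit $\min_Sh$.*

*Proof* Consider one step $\varphi\mapsto\varphi^+$ with $\varphi\in S$, and write $z=z(\varphi)$ and $d=\varphi^+-\varphi$. The triangle inequality gives $\varphi^+\in S$. Formula (12) can be rearranged in two ways:

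$$d_j+\tau z_j=-\tau|z_j|\varphi_j^+,\qquad z_j+|z_j|\varphi_j=-\big(\tau^{-1}+|z_j|\big)d_j. \tag{13}$$

The first gives $|d_j+\tau z_j|^2\le\tau^2|z_j|^2$, that is, $z_j\cdot d_j\le-|d_j|^2/(2\tau)$. By (11),

$$h(\varphi^+)\le h(\varphi)-\frac12\Big(\frac\alpha\tau-L_h\Big)\|d\|_2^2.$$

So $h$ does not increase. Since $h$ is bounded on $S$, $d\to0$ along the iteration.

Now take the scalar product of the second identity with $z_j/|z_j|$, for each $j$ with $z_j\ne0$, and sum:

$$\gamma(\varphi)\le\sum_j\big(\tau^{-1}+|z_j|\big)|d_j|.$$

As $z$ is bounded, $\gamma(\varphi^{(k)})\to0$, and Lemma 4 completes the proof. ∎

**Remark 2** In three dimensions, the constants $4$ and $8$ become $6$ and $12$ in (4), $m$, $L_h$ and the bound on $\alpha$. Nothing else changes. On a grid of side $N$ in dimension $q$, the best constant in the second bound of (4) is the largest eigenvalue of the discrete Neumann Laplacian, $4q\cos^2(\pi/2N)<4q$. Hence the endpoint $\tau=\alpha/L_h$, which appears in [5, Remark 4], is also admissible.

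### 3.3 The nested algorithm

In practice the inner loop is stopped after finitely many steps. The gap supplies a stopping rule that preserves convergence.

**Corollary 6** *Let $G=\alpha TV$ with $0<\alpha<s_{\min}/4$, let $T^*y>0$, and let $(\varepsilon_n)$ be positive and summable. Given $\lambda^{(n)}\in D$, take $a=a(\lambda^{(n)})$. Run (12) from any point of $S$, with $\tau L_h<\alpha$, until $\alpha\gamma(\varphi)\le\varepsilon_n$, and set $\lambda^{(n+1)}=u(\varphi)$. Then every inner loop terminates, and $(\lambda^{(n)})$ converges to a minimizer of $F$ on $\bar D$.*

*Proof* Termination follows from Theorem 5. Since $a>0$, the image $u=u(\varphi)$ lies in $D$. For $x\in\bar D$,

$$\Big\langle a,\frac xu-\mathbf 1\Big\rangle=\langle v(\varphi),x-u\rangle=\langle s,x-u\rangle-\alpha\langle\varphi,\nabla x\rangle+\alpha\langle\varphi,\nabla u\rangle\le R(x)-R(u)+\alpha\gamma(\varphi),$$

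because $-\langle\varphi,\nabla x\rangle\le TV(x)$ and $\langle\varphi,\nabla u\rangle=\gamma(\varphi)-TV(u)$. Thus $u$ is an $\varepsilon_n$-step from $\lambda^{(n)}$, and Theorem 2(iii) applies. ∎

## 4 Discussion

For the outer iteration, [5] first characterizes the minimizers of $F$, through Jensen's inequality, a gradient computation and subdifferential calculus. It then identifies them with the fixed points of $M$. Here that characterization is replaced by the case $u=\lambda$ of (9). For descent mappings, the final limit-point argument remains the classical one of [10, 11].

For the algorithm (3) itself, (9) telescopes and minimizers on the boundary need no separate treatment. An $O(1/n)$ rate was already obtained in [14]. The present proof uses one lemma and no Bregman reparameterization. Theorem 2(iii) follows the pattern of the unpenalized proofs [2, 7, 8], with summable errors handled as for quasi-Fejér sequences [16]. It removes the strict convexity assumption of [5], and we have not found it in the literature for a general convex prior.

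For the inner iteration, the decrease estimate is essentially Chambolle's [6]. The simplification comes from the second identity in (13), which bounds the gap by the length of the step. This replaces the subsequences and the Karush–Kuhn–Tucker conditions used in [5]. The Fenchel–Rockafellar theorem and the computation of conjugates are not needed either, since the display in Corollary 6 links the dual iterate directly to the primal problem.

The restriction $\alpha<s_{\min}/4$ of [5] remains in force. Our results do not cover a fixed number of inner iterations, nor the FISTA variants tested there.

## 5 Conclusions

For a convex l.s.c. prior and a proper coercive energy, the convergence of MAP-EM follows from inequality (9). The same inequality covers general descent mappings under (H1) and (H2). Under the parameter bounds of [5], the convergence of the dual TV iteration follows from the two identities (13). When also $T^*y>0$, these results combine to give convergence of the nested algorithm with summable inner tolerances.

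## Appendix A: Proof of Lemma 1

(i) Let $u$ minimize $U(\cdot|\lambda)$ on $D$. Then $G(u)<\infty$, since $U(\cdot|\lambda)$ is proper. For $x\in\bar D$ and $0<t<1$, the point $u_t=u+t(x-u)$ lies in $D$. Convexity of $R$ and minimality of $u$ give

$$t\,\big(R(x)-R(u)\big)\ge R(u_t)-R(u)\ge\Big\langle a(\lambda),\log\Big(\mathbf 1+t\Big(\frac xu-\mathbf 1\Big)\Big)\Big\rangle.$$

Divide by $t$ and let $t\to0$.

(ii) Put

$$\theta_{ij}=\frac{(Tx)_i\,\lambda_j}{(T\lambda)_i\,u_j}>0,\qquad\text{so that}\qquad w_{ij}(x)\,\theta_{ij}=w_{ij}(\lambda)\,\frac{x_j}{u_j}.$$

The arrays $w(x)$ and $w(\lambda)$ have the same total mass. Therefore

$$\begin{aligned}
\Big\langle a(\lambda),\frac xu-\mathbf 1\Big\rangle&=\sum_{i,j}w_{ij}(x)(\theta_{ij}-1)\ \ge\ \sum_{i,j}w_{ij}(x)\log\theta_{ij}\\
&=\ell(x)-\ell(\lambda)+\Big\langle a(x),\log\frac\lambda u\Big\rangle\\
&=\ell(x)-\ell(u)+\Delta(x,u)-\Delta(x,\lambda),
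\end{aligned}$$

where the last line uses (6). Substituting this in (8) gives (9). ∎

## Appendix B: Proof of Theorem 2

(i) Let $x$ minimize $F$ on $\bar D$. Summing (9) and using $\Delta\ge0$, we get

$$\sum_{n\ge1}\big(F(\lambda^{(n)})-F_*\big)\le\Delta(x,\lambda^{(0)})+\sum_{n\ge0}\varepsilon_n<\infty. \tag{B1}$$

The terms on the left are non-negative, so $F(\lambda^{(n)})\to F_*$. The sequence is bounded by coercivity, and its limit points are minimizers by lower semi-continuity.

(ii) If $F(\lambda^{(n)})<\infty$, then (9) with $x=\lambda=\lambda^{(n)}$ gives $F(\lambda^{(n+1)})\le F(\lambda^{(n)})$. Otherwise this is trivial. The $n$-th term of (B1) is thus at most the average of the first $n$ terms.

(iii) Let $x$ and $x'$ be limit points. Both are minimizers, so $w$ is defined and continuous at both. By (9),

$$\Delta(x,\lambda^{(n+1)})\le\Delta(x,\lambda^{(n)})+\varepsilon_n.$$

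Along a subsequence tending to $x$, we have $\Delta(x,\lambda^{(n)})\to0$. Since $(\varepsilon_n)$ is summable, this holds along the whole sequence. Pinsker's inequality [17], which for arrays of mass $\|y\|_1$ reads $\|w(x)-w(\lambda)\|_1^2\le2\|y\|_1\Delta(x,\lambda)$, gives $w(\lambda^{(n)})\to w(x)$. Hence $w(x')=w(x)$.

Next, $R$ is convex and the logarithm is strictly concave, so the two minimizers satisfy $(Tx)_i=(Tx')_i$ whenever $y_i>0$. Since $T^*y>0$, each $j$ admits an $i$ with $y_it_{ij}>0$, and (5) gives $x_j=x'_j$. The bounded sequence therefore has a single limit point. ∎

## Appendix C: Proof of Theorem 3

By (7), $F(M(\lambda))<F(\lambda)$ unless $\lambda$ minimizes $U(\cdot|\lambda)$, in which case $M(\lambda)=\lambda$. In both cases $F(M(\lambda))<\infty$. So $F(\lambda^{(n)})$ is non-increasing with a finite limit $F_\infty$, and $(\lambda^{(n)})$ is bounded by coercivity.

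(i) By (H1), some subsequence $\lambda^{(n_k)}$ tends to a point $\lambda^*\in D$, and $F(\lambda^*)<\infty$ by lower semi-continuity. Then $\lambda^{(n_k+1)}\to M(\lambda^*)$, and (H2) gives $F(\lambda^*)=F_\infty=F(M(\lambda^*))$. Hence $\lambda^*$ minimizes $U(\cdot|\lambda^*)$. Lemma 1 with $u=\lambda=\lambda^*$ and $\varepsilon=0$ gives $F(\lambda^*)\le F(x)$ for all $x\in\bar D$. Thus $F_\infty=F_*$.

(ii) This follows from (i) by lower semi-continuity.

(iii) If $x\in\bar D$ were a second minimizer, $F$ would be constant on the segment $[\lambda^*,x)\subset D$, contrary to strict convexity. By (ii), $\lambda^*$ is the only limit point. ∎

## Appendix D: The hypotheses of Theorem 3 cannot be removed

In both examples $I=1$, $J=2$, $T=(1\ \ 1)$ and $y=1$. With $\rho=\lambda_1+\lambda_2$,

$$F(\lambda)=\rho-\log\rho+G(\lambda),\qquad U(u|\lambda)=G(u)+\sum_{j=1}^2\Big(u_j-\frac{\lambda_j}\rho\log u_j\Big).$$

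**Without (H1).** Take $G(u)=\|u\|_2^2/2$, so that $F$ is strictly convex and (H2) holds. The minimizer $e(\lambda)$ of $U(\cdot|\lambda)$ solves $e_j+e_j^2=\lambda_j/\rho$ and is continuous in $\lambda$.

Let $r=\frac12\min(\lambda_1,\lambda_2)$, and let $M(\lambda)$ minimize $U(\cdot|\lambda)$ on the square $\|u-\lambda\|_\infty\le r$, which lies in $D$. The surrogate is separable, so $M(\lambda)_j$ is the point of $[\lambda_j-r,\lambda_j+r]$ nearest to $e_j$. Thus $M$ is continuous, and it is a descent mapping by strict convexity of the surrogate.

If $\rho\ge2$, then $e_j<\lambda_j/2\le\lambda_j-r$, so $M(\lambda)=\lambda-(r,r)$. Starting from $(3,1)$ we get

$$\lambda^{(n)}=(2+2^{-n},\,2^{-n})\to(2,0),\qquad F(\lambda^{(n)})\to4-\log2>\tfrac54=F(\tfrac12,\tfrac12).$$

Conclusions (i), (ii) and (iii) all fail.

**Without (H2).** Write $\lambda=(1+p,1+q)$. Let $G(\lambda)=p^2/q$ if $p\ge0$ and $q>0$, let $G(1,1)=0$, and let $G=+\infty$ elsewhere. This function is convex and l.s.c. Each term $u_j-(\lambda_j/\rho)\log u_j$ is strictly increasing on $[1,\infty)$, so $(1,1)$ is the unique minimizer of every surrogate. With $t_+=\max(t,0)$, define

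$$M(\lambda)=\Big(1+\tfrac12\min\big(p_+,\sqrt{q_+}\big),\ 1+\tfrac14q_+\Big).$$

This mapping is continuous, takes values in the domain of $G$ and fixes $(1,1)$. At any other point of that domain, it strictly decreases $\lambda_2$ and increases neither $\lambda_1$ nor $G$. Outside that domain, $U(\lambda|\lambda)=+\infty$. So $M$ is a descent mapping.

Starting from $(2,2)$ we get $\lambda^{(n)}=(1+2^{-n},1+4^{-n})\to(1,1)$, so (H1) holds. But $G(\lambda^{(n)})=1$ for all $n$. Hence $F(\lambda^{(n)})\to F(1,1)+1$, and conclusion (i) fails.
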